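\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\re}{{\mathbb{R}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\I}{{\mathcal{I}}}
\newcommand{\E}{{\mathcal{E}}}
\newcommand{\M}{{\mathcal{M}}}
\newcommand{\jet}{{\mathbf{j}}}
\newcommand{\vv}{{\mathbf{v}}}
\newcommand{\poly}{{\mathrm{poly}}}
\newcommand{\ipr}[2]{\langle #1, #2 \rangle}

\begin{document}

\title[Complexity of Monotone Smoothing Splines]{Complexity of Monotone Smoothing Splines\\ Using Linear Systems of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies monotone smoothing splines when the curve generator is
part of the input. For single-input single-output systems of relative degree
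at least two, we give an algorithm whose curve is monotone on the whole
interval $[0,T]$, and whose cost exceeds by at most $\epsilon$ the best cost
attainable from initial states of norm at most $R$. Its running time is
bounded by one universal polynomial in the bit length of the system and the
data, $\log R$, $\log(1/\epsilon)$, and $\rho T$, where $\rho$ is the
largest modulus of a pole or a zero. In particular, the time is polynomial in
the state dimension and in the relative degree. This allows an extension to
infinite-dimensional generators with efficiently computable analytic impulse
responses. Nothing is assumed about the set on which the constraint is
active. We also prove that the zeros cannot be left out of the bound unless
$\mathrm{P}=\mathrm{NP}$: the problem is NP-hard even when $T=1$ and all
poles are at the origin.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

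A {\em control theoretic spline} is the output of a linear system whose input
balances control energy against fidelity to data~\cite{SunEgeMar00,EgeMar}.
Without constraints, it is found by linear algebra, whatever the dimension of
the system. A {\em monotone} spline must also satisfy $\dot y(t)\geq0$ at
every time. Egerstedt and Martin solved this problem for the double
integrator~\cite{EgeMar}, and Nagahara and Martin~\cite{NagMar13} posed it
for an arbitrary linear system. They restrict the control to the space $V_m$
that contains the unconstrained solution, and impose a tightened constraint
on a grid. The resulting costs converge to the optimum over $V_m$.

The true optimal control, however, need not lie in $V_m$
(see Section~\ref{sec:examples}). It has additional knots at unknown places.
If the relative degree is $r$, then monotonicity is a state constraint of
order $r-1$, and from order three on such constraints can produce infinitely
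many contact points~\cite{Rob80}.

Several methods have appeared since~\cite{NagMar13}. Shen and
Lebair~\cite{SheLeb15} apply a nonsmooth Newton method when the constraint
acts on the control. Aubin-Frankowski and Szab\'o~\cite{AubSza22} give
convergent tightenings for general kernels, and Arai and
Kitahara~\cite{AraKit26} a cutting-plane method on a fixed spline space.
For state-constrained control, exponential convergence has been observed with
mesh points placed at the junctions~\cite{Hag+16}, and obtained when a finite
arc structure is supplied~\cite{TreMor26}. We know of no earlier complexity
bound for the problem of~\cite{NagMar13} that is polynomial both in the
number of digits and in the dimension of the system.

In this paper, we prove such a bound for all systems of relative degree at
least two. Apart from the length of the input, it involves only the horizon
multiplied by the size of the poles and zeros. Since the polynomial is the
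same in all dimensions, the result also reaches generators that have no
finite-dimensional realization. We then show that large zeros make the
problem NP-hard, although there is only one input and one constraint.

The main difficulty is to count the pieces of the solution without a loss
that is exponential in the dimension. Each rise of the curve excites the zero
dynamics, which may cause further rises. We control this cascade by a tree of
polynomial lemniscates, whose width is bounded by Rouch\'e's theorem. Other
ingredients adapt known ideas. The decay estimate uses hole
filling~\cite{Wid71} and the energy method for compact
supports~\cite{Ber84}. The alternation of refinement and coarsening comes
from adaptive methods for linear equations~\cite{CohDahDeV01,Can+17}.
Encoding hard problems in trigonometric polynomials goes back
to~\cite{Pla84,Bel+10}.

Section~\ref{sec:definition} states the problem and the two theorems.
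Section~\ref{sec:formulation} formulates a problem on a short interval, and
Section~\ref{sec:counting} counts the pieces of its solution. The algorithm
is given in Section~\ref{sec:discretization} and the hardness proof in
Section~\ref{sec:hardness}. Section~\ref{sec:examples} contains examples, and
Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm or the length of an interval,
$\|\cdot\|$ and $\ipr{\cdot}{\cdot}$ for the norm and inner product of $L^2$,
$D$ for differentiation, and $\I$ for integration from $0$. The Sobolev space
$H^q$ on $[0,1]$ has the norm
\[
 \|z\|_q^2:=|\jet z|^2+\|z^{(q)}\|^2,\qquad
 \jet z:=\bigl[z(0),\dots,z^{(q-1)}(0)\bigr]^\top ,
\]
with inner product $\ipr{\cdot}{\cdot}_q$. The constants in $O(\cdot)$ and
the polynomials denoted by $\poly$ are universal. Given a size parameter $L$,
a quantity is {\em moderate} if it is bounded by $2^{\poly(L)}$.

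Convolution of indicator functions gives two test functions on any interval
of length $h$. The {\em bump} $\phi\geq0$ has integral one, and its extension
by zero is of class $H^q$. The {\em ramp} $\chi$ increases from $0$ to $1$,
and its extension by constants is of class $W^{q,\infty}$. They satisfy
\begin{equation}
 \|\phi^{(q)}\|\leq(4q/h)^{q+1/2},\qquad
 |\chi^{(j)}|\leq(2q/h)^j\quad(0\leq j\leq q).
 \label{eq:test}
\end{equation}

\section{Monotone Smoothing Splines}
\label{sec:definition}

\begin{prob}
\label{prob:monotone}
Given a single-input single-output system
\[
 \dot x=Ax+Bu,\quad y=Cx,\quad x(0)=x_0\in\re^n,
\]
times $0<t_1<\dots<t_m=T$, data $\alpha_i\in\re$, weights $\lambda,w_i>0$,
and a positive semidefinite matrix $S$, minimize
\[
 J(x_0,u):=\lambda\int_0^Tu(t)^2\dd t
 +\sum_{i=1}^mw_i\bigl(y(t_i)-\alpha_i\bigr)^2+x_0^\top Sx_0
\]
over $x_0\in\re^n$ and $u\in L^2[0,T]$, subject to $\dot y\geq0$ on $[0,T]$.
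\end{prob}

The case $S=0$ is the problem of~\cite{NagMar13}. Write the transfer function
as $P=N_P/D_P$, where $D_P(s):=\det(sI-A)$ and
$N_P(s):=C\,\mathrm{adj}(sI-A)B\not\equiv0$. We call the roots of $D_P$ poles
and those of $N_P$ zeros, and let $\rho$ be the largest modulus among them.
The relative degree is $r:=n-\deg N_P$, and we put $q:=r-1$. Let $J_R$ be the
infimum of $J$ over feasible pairs with $|x_0|\leq R$. All input numbers are
rational and written in binary, and time means the number of bit operations.

\begin{thm}
\label{thm:algorithm}
There is an algorithm which, given an instance of
Problem~\ref{prob:monotone} with $r\geq2$ and numbers $R,\epsilon>0$, returns
a rational $x_0$ and a piecewise polynomial $u$ with rational coefficients
and breakpoints such that
\begin{equation}
 \dot y(t)\geq0\quad\text{for all }t\in[0,T],\qquad
 J(x_0,u)\leq J_R+\epsilon.
 \label{eq:goal}
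\end{equation}
Its running time is $\poly(L_0+\rho T)$, where $L_0$ is the bit length of the
whole input, including $A$, $B$, $C$, $R$ and $\epsilon$.
\end{thm}

\begin{thm}
\label{thm:hard}
Fix $r\geq2$. Finding a pair as in Theorem~\ref{thm:algorithm} is NP-hard for
systems of relative degree $r$, even if $(A,B)$ is a chain of integrators,
$T=\lambda=w_i=1$, and $S=0$.
\end{thm}

\begin{rem}
The bound $R$ is used because $x_0$ may be unpenalized. If
Problem~\ref{prob:monotone} has a solution with $|x_0^\ast|\leq R$, then
\eqref{eq:goal} and the first-order optimality condition give
$\lambda\|u-u^\ast\|^2+\sum_iw_i(y(t_i)-y^\ast(t_i))^2\leq\epsilon$.
\end{rem}

\section{Formulation on a Short Interval}
\label{sec:formulation}

Put $\delta:=10^{-4}$. Section~\ref{sec:assembling} reduces
Problem~\ref{prob:monotone} to the following problem for the slope $z=\dot y$
on a short interval, rescaled to $[0,1]$.

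\begin{prob}
\label{prob:local}
Given integers $q,d\geq1$, an operator $U=1+\sum_{l=1}^dv_l\I^l$ with
$|v_l|\leq\delta^l$, a polynomial $\beta$ of degree at most $d$, and
$\beta_0\in\re^q$, minimize
\[
 \tfrac12\|Uz^{(q)}\|^2+\tfrac12|\jet z|^2
 -\ipr{\beta}{z^{(q)}}-\beta_0^\top\jet z
\]
over $z\in H^q$ subject to $z\geq0$.
\end{prob}

For this problem, $L$ denotes $q+d$ plus the bit length of the rational
coefficients and of the required accuracy $\epsilon$.

Since $\|U^\ast U-1\|\leq3\delta$, there is a unique solution $z$, and
$\|z\|_q$ is moderate. The derivative of the cost at $z$ is nonnegative on
nonnegative functions and vanishes on $z$. It is therefore a measure
$\mu\geq0$ with $z\mu=0$. Testing with the constant $1$ shows that
$\mu([0,1])$ is moderate. Testing with functions whose initial jet vanishes
gives
\[
 U^\ast Uz^{(q)}(t)=\beta(t)+\int_{(t,1]}\frac{(s-t)^{q-1}}{(q-1)!}\dd\mu(s).
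\]
The operator $(\I^\ast)^l-(-\I)^l$ has polynomial values of degree less than
$l$. Define $c_l$ by
\[
 \Bigl(1+\sum_lv_l(-X)^l\Bigr)\Bigl(1+\sum_lv_lX^l\Bigr)=1+\sum_lc_lX^l .
\]
Then $c_1=0$, $|c_l|\leq(2\delta)^l$, and
\begin{equation}
 \Bigl(1+\sum_{l=2}^{2d}c_l\I^l\Bigr)z^{(q)}(t)
 =\tilde\beta(t)+\int_{(t,1]}\frac{(s-t)^{q-1}}{(q-1)!}\dd\mu(s),
 \label{eq:volterra}
\end{equation}
where $\tilde\beta$ is a polynomial of degree at most $d$ with moderate
coefficients. Successive differentiation shows that $z\in C^{2q-2}$, that
$z^{(2q-1)}$ has bounded variation, and that all these derivatives are
moderate. After $q$ differentiations we obtain
\begin{equation}
 (-1)^qz^{(2q)}=\mu-f,\qquad z\geq0,\quad\mu\geq0,\quad z\mu=0,
 \label{eq:obstacle}
\end{equation}
with the continuous function
\[
 f(t)=f_0(t)+(-1)^q\sum_{l=2}^{2q}c_lz^{(2q-l)}(t)+\int_0^tV(t-s)z(s)\dd s .
\]
Here $f_0$ is a polynomial of degree at most $2d$ with moderate coefficients,
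and
\[
 V(t):=(-1)^q\sum_{l>2q}c_l\frac{t^{l-2q-1}}{(l-2q-1)!}.
\]
Note that $\sum_l|c_l|\leq\delta$, and that $|V(t)|\leq\delta$ for complex
$|t|\leq3$.

For $s\in[0,1]$, define
\[
 F_s(t):=f_0(t)+\int_0^sV(t-\sigma)z(\sigma)\dd\sigma,\qquad
 Z(s):=\max_{j\leq2q-2}|z^{(j)}(s)|.
\]
Each $F_s$ is a real polynomial of degree at most $2d$, and
\begin{equation}
 |f(s)-F_s(s)|\leq\delta Z(s),\qquad
 \max_{t\in\mathbb{C},\,|t|\leq2}|F_s(t)-F_{s'}(t)|
 \leq\delta\max_{[s,s']}Z .
 \label{eq:memory}
\end{equation}

\section{Counting Polynomial Pieces}
\label{sec:counting}

\subsection{Intervals with nearly constant forcing}
In this subsection, $z$ is any solution of \eqref{eq:obstacle} on a
subinterval of $[0,1]$, with $f$ continuous and $\mu$ finite. A {\em block}
is a closed interval containing at least $2q$ distinct zeros of $z$. We
consider a finite chain of blocks, each starting where the preceding one
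ends. A {\em run} is a union of consecutive blocks. If a block $I$ has two
neighbors, $I^\ast$ denotes the union of the three.

\begin{lem}
\label{lem:block}
On such a block $I$,
\[
 |z^{(j)}|\leq|I|^{2q-1-j}\int_{I^\ast}|f|\,\dd t,\qquad 0\leq j\leq2q-1.
\]
If $f\leq0$ on $I^\ast$, then $z=0$ on $I$.
\end{lem}

\begin{proof}
Let $\psi:=(-1)^qz^{(2q-1)}$, taken right-continuous. By Rolle's theorem,
$z^{(2q-2)}$ has two zeros in every block, and $\psi$ has integral zero
between them. Thus $\psi\geq0$ somewhere inside the left neighbor of $I$, and
$\psi\leq0$ somewhere inside the right one. Since
$\dd\psi\geq-f\dd t$, it follows that
$|\psi|\leq\int_{I^\ast}\max(f,0)\dd t$ on $I$. Every lower derivative of $z$
has a zero in $I$, so integration gives both assertions.
\end{proof}

\begin{lem}
\label{lem:decay}
Suppose that $\gamma\leq|f|\leq16\gamma$ on a run $E$, where $\gamma\geq0$.
Put $K_0:=3000$.
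\begin{enumerate}
\item[(a)] For each $h\in(0,1)$, all but $O(q^5\log(2/h))$ blocks of $E$ lie
in one run on which $\int(z^{(q)})^2\dd t\leq2\gamma^2h$.
\item[(b)] If all blocks of $E$ have length at most $h$, then $z=0$ at the
points of $E$ whose distance from both ends is at least $K_0q^5h$.
\end{enumerate}
\end{lem}

\begin{proof}
Remove the two end blocks, and call the rest $E^\circ$. If $f\leq0$, then
$z=0$ on $E^\circ$ by Lemma~\ref{lem:block}. We may thus assume
$f\geq\gamma>0$. Define
\[
 \E:=\sum_{l=0}^{q-1}(-1)^lz^{(q+l)}z^{(q-1-l)},\qquad
 \ell:=\bigl(|\E|/\gamma^2\bigr)^{1/(2q+1)}.
\]
By \eqref{eq:obstacle}, $\E$ is absolutely continuous and
$\dot\E=(z^{(q)})^2+fz\geq0$. Lemma~\ref{lem:block} gives
$|\E|\leq256q\gamma^2|I^\ast|^{2q+1}$ on a block $I\subset E^\circ$, and hence
\begin{equation}
 \ell\leq7|I^\ast|\quad\text{on }I.
 \label{eq:scale}
\end{equation}

We claim that, for $\sigma>0$, each of the intervals
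\[
 E_\sigma^\pm:=\{t\in E^\circ:\ \pm\E(t)>0,\ \sigma/2<\ell(t)\leq\sigma\}
\]
has length at most $60q^5\sigma$. By time reversal, it suffices to treat
$E_\sigma^+$. On this interval, $\|z^{(q)}\|\leq\gamma\sigma^{q+1/2}$. If an
open subinterval of length $e$ contains no zero of $z$, its bump gives
\[
 \gamma\leq\ipr{f}{\phi}=-\ipr{z^{(q)}}{\phi^{(q)}}
 \leq\gamma(4q\sigma/e)^{q+1/2},
\]
so $e\leq4q\sigma$. Every subinterval of length $5q^2\sigma$ therefore
contains $q$ zeros. By Rolle's theorem, on such a subinterval
\[
 \|z^{(q-j)}\|\leq(5q^2\sigma)^j\|z^{(q)}\|,\qquad 0\leq j\leq q.
\]
Let $[t,t']\subset E_\sigma^+$ have length $10q^4\sigma$, and let $\chi$ be
its ramp. The Leibniz rule and \eqref{eq:test} give, on $[t,t']$,
\[
 \|(\chi z)^{(q)}\|\leq(1+1/q)^q\|z^{(q)}\|\leq3\|z^{(q)}\|.
\]
The function $\sum_l(-1)^lz^{(q+l)}(\chi z)^{(q-1-l)}$ vanishes at $t$,
equals $\E$ at $t'$, and has derivative $z^{(q)}(\chi z)^{(q)}+\chi fz$. Thus
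$\E(t')\leq3(\E(t')-\E(t))$, that is, $\E(t')\geq\frac32\E(t)$. On
$E_\sigma^+$, the function $\E$ varies by a factor less than $2^{2q+1}$.
Hence fewer than $4q+2$ such steps fit into $E_\sigma^+$, which proves the
claim.

By the claim and \eqref{eq:scale}, each $E_\sigma^\pm$ meets $O(q^5)$ blocks.
Discard these blocks for all $\sigma=8\cdot2^{-j}>h$. The others lie in the
interval $\{\ell\leq h\}$, on which $\E$ varies by at most
$2\gamma^2h^{2q+1}$. This proves (a).

In case (b), we have $\ell\leq21h$. Summing over $\sigma=21h\,2^{-j}$ shows
that the end intervals $\{\E<0\}$ and $\{\E>0\}$ of $E^\circ$ have length at
most $2520q^5h$. Between them $\dot\E=0$, and so $z=0$.
\end{proof}

\subsection{The effect of the zero dynamics}
We return to the solution of Problem~\ref{prob:local}. Its forcing $f$ is not
a polynomial, since $F_s$ changes wherever $z>0$. The next lemma shows that
$f$ is nevertheless nearly constant on a small number of runs.

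\begin{lem}
\label{lem:tree}
Let $\tau\in(0,1)$. From any chain of blocks, one can discard
$\poly(L+\log(1/\tau))$ blocks and group the others into
$\poly(L+\log(1/\tau))$ runs, so that on each run either $|f|\leq2\tau$, or
$\gamma\leq|f|\leq16\gamma$ for some $\gamma>0$.
\end{lem}

\begin{proof}
We use two facts about a nonconstant real polynomial $G$ and a component
$\Omega$ of $\{t\in\mathbb{C}:|G(t)|<Y\}$. First, $\Omega$ contains a zero of
$G$, by the minimum principle. Second, $\Omega\cap\re$ is empty or an
interval. Indeed, if $\Omega$ meets $\re$, it is symmetric about $\re$, so
two of its real points can be joined in $\Omega$ by a path in the closed
upper half-plane. This path and its mirror image enclose the segment between
the points, and the maximum principle applies.

Let $Y_0\geq1$ be a moderate bound for $Z(s)$ and $|F_s(t)|$, where
$s\in[0,1]$ and $|t|\leq2$. Choose the least $p>2d$ with
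$4Y_02^{-p}\leq\delta\tau$, and set
\[
 G_s(t):=F_s(t)+4Y_0(t/2)^p .
\]
Then $|G_s|\geq3Y_0$ on the circle $|t|=2$, and $|G_s|<2Y_0$ on $[0,1]$.

A {\em node of level $Y$} is a triple $(E,G,\Omega)$ with the following
properties. The polynomial $G$ is one of the $G_s$, the set $\Omega$ is a
component of $\{|G|<Y\}$ contained in $\{|t|<2\}$, the run $E$ is contained
in $\Omega$, and
\begin{equation}
 \max_{|t|\leq2}|G_s(t)-G(t)|\leq\frac{Y}{100},\qquad
 |f(s)-G(s)|\leq\frac{Y}{100}\qquad(s\in E).
 \label{eq:node}
\end{equation}
Its {\em degree} is the number of zeros of $G$ in $\Omega$, counted with
multiplicity. By \eqref{eq:memory}, the whole chain, $G_0$, and the component
containing $[0,1]$ form a node of level $2Y_0$. Its degree is at most $p$.

Given a node of level $Y\geq\tau$, we construct its children. Let $\Omega'$
be a component of $\{|G|<Y/2\}$ that meets $E$. The blocks of $E$ contained
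in $\Omega'$ form a run on which $|f|\leq Y$. Discard its two end blocks, and
call the rest $E'$. By Lemma~\ref{lem:block}, $Z\leq Y$ on $E'$. If $E'$ is
nonempty, choose $s'\in E'$ and put $G':=G_{s'}$. Then \eqref{eq:memory}
gives
\begin{equation}
 \max_{|t|\leq2}|G_s(t)-G'(t)|\leq\delta Y,\qquad
 |f(s)-G'(s)|\leq3\delta Y\qquad(s\in E').
 \label{eq:child}
\end{equation}
On $\partial\Omega'$ we have $|G|=Y/2$ and $|G'-G|\leq Y/100$. Hence every
component $\Omega''$ of $\{|G'|<Y/4\}$ that meets $E'$ lies in $\Omega'$.
Moreover, by Rouch\'e's theorem, $G'$ and $G$ have equally many zeros in
$\Omega'$. Let $E''$ be the run of blocks of $E'$ contained in $\Omega''$.
If it is nonempty, then $(E'',G',\Omega'')$ is a node of level $Y/4$, by
\eqref{eq:child}. These nodes are the children.

The degrees of the children add up to at most the degree of the parent. Thus
each generation has at most $p$ nodes, at most $p$ sets $\Omega'$, and at
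most $p$ sets $\Omega''$. Discard also the blocks of $E$ that meet some
$\partial\Omega'$, and the blocks of $E'$ that meet some $\partial\Omega''$.
In total, $O(p)$ blocks are discarded in one generation.

Consider a block of $E$ that is neither discarded nor passed to a child.
Either $|G|\geq Y/2$ on it, or it lies in some $E'$ and $|G'|\geq Y/4$ on it.
In both cases $Y/8\leq|f|\leq2Y$ there. Such blocks form $O(p)$ runs in each
generation. After $O(\log(2Y_0/\tau))$ generations the level is below $\tau$,
and $|f|\leq2\tau$ on the at most $p$ remaining runs.
\end{proof}

\begin{prop}
\label{prop:pieces}
For the solution $z$ of Problem~\ref{prob:local}, there is a piecewise
polynomial $\zeta_0$ with $\|z^{(q)}-\zeta_0\|\leq\epsilon$ whose degree and
number of pieces are at most $\poly(L)$.
\end{prop}

\begin{proof}
Let $h=\tau=2^{-k}$. Starting from $0$, end each block at the first point of
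the grid $h\mathbb{Z}$ by which it has acquired $2q$ zeros. This gives a
finite chain, and possibly a last interval with fewer than $2q$ zeros.

Apply Lemma~\ref{lem:tree}. On a run with $|f|\leq2\tau$, discard the two end
blocks; on the rest, $|z^{(q)}|\leq2\tau$ by Lemma~\ref{lem:block}. On the
other runs, apply Lemma~\ref{lem:decay}(a). Set $\zeta_0=0$ on the runs that
remain. There are $\poly(L+k)$ discarded blocks. Each of them, and the last
interval, consists up to finitely many points of at most one grid cell and at
most $2q$ open intervals on which $z>0$. Set $\zeta_0=0$ on these grid cells
too.

On an interval $(a,b)$ where $z>0$, we have $\mu=0$. Let $\I_a$ denote
integration from $a$, and put $\mathcal{C}:=\sum_lc_l\I_a^l$. By
\eqref{eq:volterra}, $(1+\mathcal{C})z^{(q)}$ is a polynomial of degree at
most $q+2d$ on $(a,b)$. Since $\|\mathcal{C}\|\leq\delta$, the first $k$
terms of the Neumann series give a polynomial of degree at most $q+2dk$ that
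is within $\delta^k\|z^{(q)}\|$ of $z^{(q)}$. We take it as $\zeta_0$.

There are $\poly(L+k)$ pieces, and the error on each is at most
$2^{\poly(L)-k/2}$. It remains to choose $k=\poly(L)$.
\end{proof}

\section{Adaptive Discretization Approach}
\label{sec:discretization}

We use three standard algorithmic results.
\begin{enumerate}
\item[(F1)] Suppose that a closed convex subset of a given ball in $\re^N$
has an exact separation oracle and contains some ball of radius $2^{-k}$.
Then the ellipsoid method finds a point of the set in oracle time polynomial
in $N$, $k$, and the bit length of the given
ball~\cite[Theorem~3.2.1]{GLS}.
\item[(F2)] A convex function on $\re^N$, given by an oracle that evaluates
it to any requested accuracy, can be minimized to accuracy $2^{-k}$ over a
given ball in oracle time polynomial in the same quantities. The point
returned is within $2^{-k}$ of the ball, and is compared with the points at
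depth at least $2^{-k}$ in it~\cite[Theorem~4.3.13]{GLS}.
\item[(F3)] In polynomial time, one can approximate all complex roots of a
rational polynomial to $k$ digits. One can also decide whether it is
nonnegative on a rational interval, and otherwise find a rational point
where it is negative~\cite{Pan02,BPR}.
\end{enumerate}

\subsection{Discretization}
Let $\Pi$ be the projection in $H^q$ onto the nonnegative functions. A rough
approximation of $\Pi g$ tells us where to place a grid that gives a better
one.

\begin{lem}
\label{lem:refine}
Let $g,a\in H^q$ be rational piecewise polynomials, and let
$\|\Pi g-a\|_q\leq\epsilon$. In time polynomial in $q$ and the bit length of
$(g,a,\epsilon)$, one can compute a rational piecewise polynomial
$\hat z\in H^q$ of degree at most $\max(\deg g,2q-1)$ with
$\|\hat z-\Pi g\|_q\leq\epsilon/100$.
\end{lem}

\begin{proof}
Put $z:=\Pi g$. As in Section~\ref{sec:formulation}, there is a measure
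$\mu\geq0$ such that
\begin{equation}
 \ipr{z-g}{v}_q=\int v\,\dd\mu\quad(v\in H^q),\qquad
 z\mu=0,\qquad\mu([0,1])\leq\|g\|_q .
 \label{eq:projection}
\end{equation}
On each common piece of $g$ and $a$, define the polynomials
\[
 f:=-(-1)^qg^{(2q)},\qquad\nu:=(-1)^q(a-g)^{(2q)}.
\]
Then \eqref{eq:obstacle} holds inside the piece. For $v$ supported inside it,
\begin{equation}
 \Bigl|\int v\,\dd\mu-\ipr{\nu}{v}\Bigr|\leq\epsilon\|v^{(q)}\|.
 \label{eq:weak}
\end{equation}

{\em The grid.} Let $p\geq1$ bound the degrees, and let $h_0\leq1$ be the
largest power of $1/4$ with $\|g\|_q\sqrt{h_0}\leq\epsilon$. Mark $0$, $1$,
all breakpoints, and $h_0$-approximations of the real parts of the roots of
all nonzero $f$ and $\nu$. Starting from $[0,1]$, divide a cell into four
whenever its length $h$ exceeds $h_0$ and its midpoint is within $25ph$ of a
mark. At each length, $O(p)$ cells per mark are divided. Hence the final
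number $N$ of cells is polynomial.

Let $I$ be a final cell with length $h>h_0$ and midpoint $t_I$. The
concentric interval $3I$ lies inside one piece. Factoring into linear terms
shows that, on $3I$, each of $f$ and $\nu$ lies between $1/2$ and $3/2$ times
its value at $t_I$. Put
\[
 K:=2K_0q^6,\qquad\Lambda:=(4qK)^{q+1}.
\]
Call $I$ {\em flat} if $\nu(t_I)>2\Lambda\epsilon h^{-q-1/2}$. Call all other
final cells, including those of length $h_0$, {\em light}.

If $I$ is flat, then \eqref{eq:weak} with a bump shows that every open
subinterval of $3I$ of length $h/K$ has positive $\mu$-measure, and so
contains a zero of $z$. Thus $3I$ is a run of blocks of length $h/(K_0q^5)$.
By Lemma~\ref{lem:decay}(b), $z=0$ on $I$.

If $I$ is light, then
\[
 \mu(I)\leq\mu_I:=10\Lambda\epsilon h^{1/2-q}.
\]
For $h=h_0$ this follows from \eqref{eq:projection}. Otherwise, apply
\eqref{eq:weak} to the function that equals one on $I$ and descends to zero
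along two ramps in $3I$.

Divide each light cell into $M$ equal subcells, where $M$ is the least power
of two with $M\geq10^7N(4qK)^4$. Put $e_I:=\mu_I(h/M)^{2q-1}$. Since
$2q+2\leq4(2q-1)$,
\begin{equation}
 \sum_{I\text{ light}}\mu_Ie_I\leq100N\Lambda^2\epsilon^2M^{1-2q}
 \leq10^{-5}\epsilon^2 .
 \label{eq:budget}
\end{equation}

{\em The finite-dimensional problem.} Let $\mathcal{F}$ consist of the
$v\in H^q$ such that $v=0$ on flat cells, $v-g$ is a polynomial of degree at
most $2q-1$ on each subcell, and $v\geq-2e_I$ on each light cell $I$. We
minimize $\|v-g\|_q^2$ over $\mathcal{F}$.

Let $z^\circ$ be zero on flat cells. On each subcell $I'$, let $z^\circ-g$ be
the Hermite interpolant of $z-g$ that matches the derivatives of order less
than $q$ at both ends. Put $e:=z-z^\circ$. On $I'$, integration by parts
gives
\[
 \|e^{(q)}\|^2=\int_{\operatorname{int}I'}e\,\dd\mu,\qquad
 \max|e|\leq|I'|^{q-1/2}\|e^{(q)}\|.
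\]
Hence $\|e^{(q)}\|\leq\mu(\operatorname{int}I')|I'|^{q-1/2}$ there. It
follows that $|e|\leq e_I$ on $I$ and $\|e\|_q^2\leq\sum_I\mu_Ie_I$. In
particular, $z^\circ\in\mathcal{F}$, with margin $e_I$ in the inequality
on $I$.

Parametrize $\mathcal{F}$ by the Hermite data at the grid points outside flat
cells. In these coordinates, $z^\circ$ has at most exponential size, and
$\mathcal{F}$ contains a ball of inverse exponential radius around it. Result
(F3) provides a separation oracle. By (F1) and bisection on the cost, we find
$\hat z\in\mathcal{F}$ with
\[
 \|\hat z-g\|_q^2\leq\|z^\circ-g\|_q^2+10^{-5}\epsilon^2 .
\]
By \eqref{eq:projection}, every $v\in H^q$ satisfies
\[
 \|v-g\|_q^2=\|z-g\|_q^2+\|v-z\|_q^2+2\int v\,\dd\mu .
\]
On the support of $\mu$, the difference $z^\circ-\hat z$ is zero in flat
cells and at most $3e_I$ in a light cell $I$. Therefore, by
\eqref{eq:budget},
\[
 \|\hat z-z\|_q^2\leq7\sum_I\mu_Ie_I+10^{-5}\epsilon^2<10^{-4}\epsilon^2 .
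 \qedhere
\]
\end{proof}

\subsection{Convergence analysis}
Repeated use of Lemma~\ref{lem:refine} alone would multiply the number of
pieces at each step. Proposition~\ref{prop:pieces} allows us to merge them.

\begin{prop}
\label{prop:local}
A rational piecewise polynomial within $\epsilon$ in $H^q$ of the solution
$z$ of Problem~\ref{prob:local} can be computed in time $\poly(L)$.
\end{prop}

\begin{proof}
Define $\mathcal{G}:H^q\to H^q$ by
\[
 \jet\,\mathcal{G}(a)=\beta_0,\qquad
 \mathcal{G}(a)^{(q)}=(1-U^\ast U)a^{(q)}+\beta .
\]
This map has Lipschitz constant at most $3\delta$, and $z=\Pi\mathcal{G}(z)$.
It can be applied exactly to rational piecewise polynomials. By
Proposition~\ref{prop:pieces}, there is $\zeta_0$ with
$\|z^{(q)}-\zeta_0\|\leq\epsilon/40$ whose degree and number of pieces are at
most $N_0=\poly(L)$. The algorithm uses only the bound $N_0$.

Suppose that $\|a-z\|_q\leq\epsilon'$, where $\epsilon'\geq\epsilon$. Then
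$\|\Pi\mathcal{G}(a)-a\|_q\leq2\epsilon'$, and Lemma~\ref{lem:refine} gives
$\hat z$ with
\[
 \|\hat z-z\|_q\leq\epsilon'/50+3\delta\epsilon'\leq\epsilon'/40 .
\]
Thus $\|\hat z^{(q)}-\zeta_0\|\leq\eta:=\epsilon'/20$.

Group the pieces of $\hat z^{(q)}$ from left to right. Enlarge a group as
long as $\hat z^{(q)}$ is within $\eta/\sqrt{N_0}$, in $L^2$ on the group, of
one polynomial of degree at most $\max(N_0,\deg\hat z^{(q)})$. Extend each
group but the last by the next piece. An extended group either has a
breakpoint of $\zeta_0$ in its interior, or contributes more than
$\eta^2/N_0$ to $\|\hat z^{(q)}-\zeta_0\|^2$. The interiors of the extended
groups cover each point at most twice. Hence there are at most $4N_0$ groups.

Replace $\hat z^{(q)}$ by its best polynomial on each group, and keep
$\jet\hat z$. This changes $\hat z$ by at most $2\eta$. After rounding the
initial jet and the coefficients of the $q$th derivative, we have a new $a$
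with at most $4N_0$ pieces and $\|a-z\|_q\leq\epsilon'/2$.

Start from $a=0$ and a moderate $\epsilon'$. There are $\poly(L)$ rounds. The
degree increases by at most $\poly(L)$ in each. Every new breakpoint is a
multiple of the dyadic number $h_0/M$ in Lemma~\ref{lem:refine}, and has
$\poly(L)$ bits. A polynomial of such degree and of moderate norm on such a
piece has moderate coefficients, so $\poly(L)$ bits suffice in the rounding.
Each round therefore takes time $\poly(L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}
\label{sec:assembling}
Now let $L:=L_0+\rho T$. We may assume $\epsilon\leq1$.

{\em The inverse system.} Put $b:=CA^{r-1}B\neq0$ and
$\hat A:=A-b^{-1}BCA^r$. For $z=\dot y$,
\begin{equation}
 bu=z^{(q)}-CA^rx,\qquad\dot x=\hat Ax+b^{-1}Bz^{(q)},
 \label{eq:inverse}
\end{equation}
and $\det(sI-\hat A)=s^rN_P(s)/b$. Thus both $A$ and $\hat A$ have spectral
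radius at most $\rho$. For either matrix $X$, the Schur form gives
\[
 \|e^{Xt}\|\leq e^{\rho|t|}\sum_{j<n}\frac{(\|X\|_F|t|)^j}{j!},
\]
where $\|X\|_F$ is the Frobenius norm. This is moderate for complex
$|t|\leq2T$. By Cauchy's estimates, Taylor polynomials of degree
$\poly(L)+k$ approximate these exponentials within $2^{-k}$ on $[0,T]$.

The transfer function from $z^{(q)}$ to $bu$ is
\[
 \frac{bD_P(s)}{s^rN_P(s)}=1+\sum_{l\geq1}\bar v_ls^{-l}.
\]
It is majorized coefficientwise by $(1-\rho/s)^{-2n}$, so
$|\bar v_l|\leq(2n\rho)^l$. Using (F3) to estimate $\rho$, choose rational
points $0=s_0<\dots<s_N=T$ that include all $t_i$, such that the lengths
$\ell_j:=s_{j+1}-s_j$ satisfy $2n\rho\ell_j\leq\delta$ and $N\leq\poly(L)$.

Put $z_j(t):=z(s_j+\ell_jt)$ and $x_j:=x(s_j+)$. By \eqref{eq:inverse},
\begin{equation}
 b\ell_j^qu(s_j+\ell_jt)
 =U_jz_j^{(q)}(t)-\ell_j^qCA^re^{\hat A\ell_jt}x_j,
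 \label{eq:control}
\end{equation}
where $U_j:=1+\sum_{l\geq1}\bar v_l\ell_j^l\I^l$ and
$|\bar v_l\ell_j^l|\leq\delta^l$. The rows $CA,\dots,CA^q$ are independent,
since the relative degree is $q+1$. Hence $x_j$ has rational linear
coordinates $(\jet z_j,\xi_j)$ with $\xi_j\in\re^{n-q}$.

{\em Decoupling.} We regard $\vv:=(z_j,\xi_j)_j$ as independent variables,
subject only to $z_j\geq0$. The state may then jump at the $s_j$. Using left
limits for $y(t_i)$, define the convex function
\[
 \tilde J(\vv):=J+\kappa\sum_{j=1}^{N-1}|x(s_j+)-x(s_j-)|^2,
\]
where the moderate number $\kappa$ is chosen below. Expanding the square of
\eqref{eq:control} gives $\tilde J(\vv)=Q(\vv)+\Phi(\M\vv)$, where
\[
 Q(\vv):=\sum_j\lambda b^{-2}\ell_j^{1-2q}
 \bigl(\|U_jz_j^{(q)}\|^2+|\jet z_j|^2+|\xi_j|^2\bigr).
\]
The linear map $\M$ lists the vectors $x_j$, $x(s_{j+1}-)$ and
$\int_0^1U_jz_j^{(q)}(t)CA^re^{\hat A\ell_jt}\dd t$. The function $\Phi$ is a
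quadratic polynomial, not necessarily convex, whose coefficients are moderate
and computable to $k$ digits in time $\poly(L+k)$.

For a given vector $\eta$, the minimization of $Q(\vv)-\eta^\top\M\vv$
separates over $j$, and the $\xi_j$ are explicit. Truncating the series in
$U_j$ and in the exponentials turns the remaining parts into instances of
Problem~\ref{prob:local}. By strong convexity, the minimizers change by at
most a moderate multiple of the truncation error. So
Proposition~\ref{prop:local} computes the minimizer $\vv(\eta)$ and the
minimum $Q_\ast(\eta)$ to any accuracy in polynomial time. The map
$\eta\mapsto\vv(\eta)$ has a moderate Lipschitz constant.

{\em Two finite-dimensional convex problems.} Choose a moderate $\kappa'>0$
such that $\Phi_\theta(\zeta):=\Phi(\zeta)+\kappa'|\zeta-\theta|^2$ has
Hessian at least the identity. Define
\[
 W(\theta):=\min_\vv\bigl\{\tilde J(\vv)+\kappa'|\M\vv-\theta|^2\bigr\}
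 =\min_\vv\bigl\{Q(\vv)+\Phi_\theta(\M\vv)\bigr\}.
\]
The first expression shows that $W$ is convex. The second shows that the
minimizer $\vv_\theta$ exists, is unique, and is moderate for moderate
$\theta$. Put $\eta_\theta:=-\nabla\Phi_\theta(\M\vv_\theta)$. The optimality
condition gives $\vv(\eta_\theta)=\vv_\theta$, and hence
\[
 W(\theta)=\max_\eta\Bigl\{Q_\ast(\eta)
 +\min_\zeta\bigl(\Phi_\theta(\zeta)+\eta^\top\zeta\bigr)\Bigr\},
\]
with the maximum at $\eta_\theta$. The function in braces is strongly
concave, with a modulus whose inverse is moderate. Thus (F2) computes
$W(\theta)$, $\eta_\theta$ and $\vv_\theta$ to any accuracy in polynomial
time.

The zero pair is feasible, so the definition of $J_R$ need only involve pairs
with $J\leq J(0,0)$. For such a pair with $|x_0|\leq R$, the vector $\M\vv$
is moderate and $W(\M\vv)\leq J$. A second use of (F2), on a ball of moderate
radius, therefore gives $\theta$ with
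\[
 \tilde J(\vv_\theta)\leq W(\theta)\leq J_R+\epsilon/4 .
\]

{\em Exact monotonicity.} The jumps of $\vv_\theta$ are at most
$((J(0,0)+1)/\kappa)^{1/2}$. Apply its control to the system from its initial
state, without jumps. The state changes by at most
$2^{\poly(L)}\kappa^{-1/2}$, where the first factor does not depend on
$\kappa$. By \eqref{eq:inverse}, there is a pair of moderate norm with
$\dot y\equiv1$. Adding $2^{\poly(L)}\kappa^{-1/2}$ times this pair, we obtain
\[
 \dot y\geq\kappa^{-1/2}\ \text{ on }[0,T],\qquad
 \sqrt J\leq\sqrt{J_R+\epsilon/4}+2^{\poly(L)}\kappa^{-1/2},
\]
again with factors independent of $\kappa$. Choose $\kappa$ so that
$J\leq J_R+\epsilon/2$. Finally, use \eqref{eq:control} and the computed
approximation of $\vv_\theta$ to approximate this pair within $2^{-\poly(L)}$
by a rational $x_0$ and a rational piecewise polynomial $u$. Since
$\dot y=CAx$, both margins absorb the error, and \eqref{eq:goal} holds.
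\hfill$\Box$

\section{Hardness Caused by Zeros}
\label{sec:hardness}

We prove Theorem~\ref{thm:hard} by constructing a feasible curve whose
multiplier is a prescribed trigonometric polynomial. The curve is then
optimal exactly when that polynomial is nonnegative.

{\em The trigonometric polynomial.} It is NP-complete to decide whether a
graph with vertices $1,\dots,N$ and edge set $E\neq\emptyset$ has a cut with
at least $K$ edges~\cite{GJS76}. Here $L$ is the size of this instance. Put
$b:=100|E|$ and $\Omega_i:=\Omega b^i$, where the moderate integer
$\Omega\geq1$ is chosen below. Define
\[
 f(t):=2K-|E|-1+\sum_{\{i,j\}\in E}\cos\Omega_it\,\cos\Omega_jt
 =f_0+\frac12\sum_{l=1}^k\cos\omega_lt,
\]
where $f_0$ is a constant, $k=2|E|$, and the $\omega_l\geq\Omega$ are
integers.

A multilinear function on $[-1,1]^N$ attains its minimum at a vertex. Hence
$f\geq1$ if there is no cut with at least $K$ edges. If there is one, with
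indicator $\varepsilon\in\{0,1\}^N$, take
$t=\pi\Omega^{-1}\sum_i\varepsilon_ib^{-i}\in[0,1/16]$. Then $\Omega_it$ is
within $\pi/(b-1)$ of $\pi\varepsilon_i$ modulo $2\pi$, and so
$f(t)\leq-1/2$.

{\em The system.} Put
\[
 c(s):=\prod_{l=1}^k(1+s^2/\omega_l^2),\qquad n:=2k+r,\qquad\nu:=n-1 .
\]
The system is $\xi^{(n)}=u$, $y=c(D)\xi$, with state
$(\xi,\dots,\xi^{(n-1)})$. We shift time to $[-1/2,1/2]$, and put $a:=1/8$
and $h:=1/(8n)$.

{\em The candidate.} Define an even function $\Theta_0$ by
\[
 \Theta_0(t):=\frac12\sum_l\omega_l^{-2\nu}\cos\omega_lt,\qquad|t|\leq a .
\]
For $t>a$, continue it by its Taylor polynomial of degree $2\nu-1$ at $a$,
plus $\sum_{i=1}^n\beta_i(t-a-ih)_+^{2\nu}$. Choose the $\beta_i$ so that the
coefficients of $t^\nu,\dots,t^{2\nu}$ vanish for $t>1/4$. These $n$
conditions form a Vandermonde system, whose solution is moderate. Define also
\[
 \Theta_1(t):=\sum_{i=0}^n(-1)^i\binom ni(|t|-a-ih)_+^{2\nu}.
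\]
For $t>0$, the derivative $\Theta_1^{(\nu)}$ is a positive multiple of a
B-spline supported on $[a,1/4]$. Thus $\Theta_1$ is nondecreasing there, and
$\Theta_1\geq h^{2\nu}$ for $t\geq a+h$.

The function $\Theta_1$ does not depend on $\Omega$, and its derivatives up
to order $4k$ are moderate. The coefficients of $c^2-1$ are nonnegative, with
sum at most $(1+\Omega^{-2})^{2k}-1$. We can therefore fix a moderate
$\Omega$ such that $c(D)^2\Theta_1\geq h^{2\nu}/2$ on $[a+h,1/2]$. On
$[a,a+h]$, since $2\nu-4k=2q$,
\[
 c(D)^2\Theta_1(t)\geq(t-a)^{2q}\prod_l\omega_l^{-4}.
\]
The function $c(D)^2\Theta_0$ is of class $C^{2q-1}$ and vanishes on
$[-a,a]$. For $t\geq a$, its modulus is thus at most a moderate multiple of
$(t-a)^{2q}$. Consequently, for a moderate $M$, the function
$\Theta:=\Theta_0+M\Theta_1$ satisfies
\[
 c(D)^2\Theta\geq0\ \text{ on }[-1/2,1/2],\qquad
 c(D)^2\Theta=0\ \text{ on }[-a,a].
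\]
Take $\xi:=\I c(D)\Theta$. Then $\dot y=c(D)^2\Theta$, so this trajectory is
feasible. Its control is $u=c(D)\Psi$, where $\Psi:=\Theta^{(\nu)}$ is
supported in $[-1/4,1/4]$.

{\em The data.} By construction,
\[
 (-1)^\nu\Psi^{(\nu)}=f\,1_{[-a,a]}+p,
\]
where $p$ is a compactly supported step function. Let the sampling times be
$\pm(a+ih)$ for $0\leq i\leq n$, and $1/2$. Set
$\alpha_i:=y(t_i)-p(t_i+)+p(t_i-)$, and let $J_0$ be the cost of the
candidate.

For a perturbation $\varphi$ of $\xi$, write $y_\varphi:=c(D)\varphi$. Since
$c$ is even, integration by parts gives
$\ipr{u}{\varphi^{(n)}}=(-1)^\nu\ipr{\Psi^{(\nu)}}{\dot y_\varphi}$. The
contribution of $p$ cancels the linear part of the data term. The perturbed
cost is therefore
\begin{equation}
 J_0+2\int_{-a}^af\,\dot y_\varphi\,\dd t
 +\|\varphi^{(n)}\|^2+\sum_iy_\varphi(t_i)^2 .
 \label{eq:variation}
\end{equation}

Feasibility forces $\dot y_\varphi\geq0$ on $[-a,a]$. If there is no cut with
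at least $K$ edges, every feasible pair thus has cost at least $J_0$.

If there is such a cut, then $f\leq-1/4$ on a subinterval of $(-a,a)$ of
length $2^{-\poly(L)}$. Let $\dot y_\varphi$ be $\sigma$ times its bump, and
solve for $\varphi$ with zero initial state. This perturbation is feasible
for $\sigma\geq0$. The filter $(1+s^2/\omega^2)^{-1}$ has impulse response
$\omega\sin\omega t$. On an interval of length one, this filter and $s^2$
times it both have $L^2$ gain at most $2\omega^3$. Hence the last two terms
in \eqref{eq:variation} are at most $\Gamma\sigma^2$ for a moderate
$\Gamma$, while the linear term is at most $-\sigma/2$. The choice
$\sigma=1/(4\Gamma)$ gives $J_R\leq J_0-1/(16\Gamma)$, where $R$ is a
moderate bound for the initial state of the candidate.

The numbers $\alpha_i$ and $J_0$ are moderate, and can be computed to any
polynomial number of digits in polynomial time. Rounding the data changes
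$\sqrt J$, for every pair, by at most the norm of the rounding error. We may
thus take rational data and retain a gap of $2^{-\poly(L)}$. For this system,
the cost of a rational piecewise polynomial pair can be evaluated exactly.
A pair satisfying \eqref{eq:goal} with $\epsilon=2^{-\poly(L)}$ therefore
decides the cut problem. \hfill$\Box$

\section{Examples}
\label{sec:examples}

For $P(s)=1/s^n$ we have $\rho=0$. Monotone polynomial smoothing splines are
thus computable in polynomial time, in the sense of \eqref{eq:goal}, with the
order $n\geq2$ as part of the input. For the example
$P(s)=1/(s^2(s^2+1))$ of~\cite{NagMar13}, we have $\rho=1$.

Next, carry out the construction of Section~\ref{sec:hardness} with $r=2$ and
$f(t)=1+\frac12\cos\omega t$ for a large $\omega$. The system is
$P(s)=(1+s^2/\omega^2)/s^4$. By \eqref{eq:variation}, the unique optimal
control is $c(D)\Psi$. The space $V_m$ of~\cite{NagMar13} consists of the
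functions $c(D)\tilde\Psi$ with $\tilde\Psi(t)=\sum_i\eta_i(t_i-t)_+^3$.
Extend $\Psi$ and $\tilde\Psi$ by zero for $t>1/2$. If
$c(D)\tilde\Psi=c(D)\Psi$, uniqueness for differential equations gives
$\tilde\Psi=\Psi$. This is impossible, since $\Psi$ is a nonzero sinusoid on
$[-a,a]$. So the optimal control lies outside $V_m$.

Finally, because Theorem~\ref{thm:algorithm} is uniform in the dimension, we
may let the dimension grow with the accuracy.

\begin{cor}
\label{cor:infinite}
Fix $r\geq2$, a rational $T>0$, and $g\in C^{r-1}[0,T]$ with
$g(0)=\dots=g^{(r-2)}(0)=0\neq g^{(r-1)}(0)$. Suppose that a rational
polynomial within $2^{-k}$ of $g^{(r-1)}$ on $[0,T]$ can be computed in time
polynomial in $k$. Consider Problem~\ref{prob:monotone} with $S=0$ for the
generator
\[
 y(t)=\sum_{i=1}^rx_{0,i}\frac{t^{i-1}}{(i-1)!}+\int_0^tg(t-s)u(s)\dd s .
\]
Then a pair satisfying \eqref{eq:goal} can be computed in time polynomial in
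the bit length of the data, the weights, $R$ and $\epsilon$.
\end{cor}

\begin{proof}
In this proof, constants may depend on $g$ and $T$. Let $\tilde h$ be the
approximating polynomial, of degree at most $d\geq1$, and let
$\tilde g:=\I^{r-1}\tilde h$. Realize $\tilde g$ in dimension $n=r+d$ by
\[
 \dot x_i=x_{i+1}+\tilde g^{(i-1)}(0)u,\qquad x_{n+1}:=0,\qquad y=x_1 .
\]
All poles are at the origin, and
$N_P(s)=\sum_l\tilde h^{(l)}(0)s^{d-l}$. Markov's inequality gives
$|\tilde h^{(l)}(0)|\leq(2d^2/T)^l\max|\tilde h|$. For large $k$, the value
$\tilde h(0)$ is bounded away from zero, so
\[
 \rho\leq2\max_{l\geq1}\bigl|\tilde h^{(l)}(0)/\tilde h(0)\bigr|^{1/l}
 =O(d^2).
\]

Apply Theorem~\ref{thm:algorithm} with $R+1$, $\epsilon/2$, and the penalty
$4^k\sum_{i>r}x_{0,i}^2$. Pass between the two generators by deleting the
extra initial coordinates or setting them to zero. For pairs of cost at most
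$J(0,0)+1$, this changes $y$ in $C^1[0,T]$ by at most $2^{\poly(L_0)-k}$.
Increasing $x_{0,2}$ by that amount restores monotonicity in either
direction. It remains to take $k$ polynomial in $L_0$.
\end{proof}

By Chebyshev interpolation, the approximation hypothesis holds whenever
$g^{(r-1)}$ is analytic near $[0,T]$ and can be evaluated in polynomial time.
An example with no finite-dimensional realization is $g(t)=\log(1+t)$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that monotone smoothing splines for single-input single-output
systems of relative degree at least two can be computed in time polynomial in
the input length and $\rho T$, given a bound on the initial state. The state
dimension and the relative degree cause no exponential cost, whereas large
zeros make the problem NP-hard even for a chain of integrators. The algorithm
relies on the ellipsoid method, and we make no claim about its practical
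speed. Relative degree one and systems with several monotone outputs are not
treated here.

\end{document}
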